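# Sharp phase transitions for stochastic collocation via $\ell_1$ and transformed $\ell_1$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the constant, how many uniform random samples $\ell_1$ minimization needs to recover a given sparse Legendre expansion of fixed degree in high dimension. The support and the signs are arbitrary. The threshold is the value of a convex problem in $L^2$, and it can exceed the Gaussian value $2s\log(N/s)$ by a factor exponential in the degree. We also show that the iterates of the DCA-TL1 algorithm follow a deterministic model. As a consequence, for Gaussian coefficients on any support, DCA-TL1 needs a constant fraction fewer samples than $\ell_1$ minimization. For random supports and a family of anisotropic supports we compute its threshold. With Gaussian coefficients and $a=0.3$, it is below one third of the $\ell_1$ threshold.

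**Key words.** Uncertainty quantification, stochastic collocation, transformed $\ell_1$ penalty, phase transition, universality

## 1. Introduction

Sparse stochastic collocation recovers a generalized polynomial chaos (gPC) expansion with $N$ candidate terms from $M\ll N$ evaluations. For Legendre polynomials of total degree $P$ and uniform samples, $\ell_1$ minimization recovers a fixed $s$-sparse expansion once $M\ge C3^Ps\log N$ [3]; see also [8, 14, 19]. Such bounds do not locate the transition between success and failure, so they cannot be used to compare two methods.

Guo, Li and Liu [7] met this difficulty when they applied the transformed $\ell_1$ (TL1) penalty and the algorithm DCA-TL1 of Zhang and Xin [20] to collocation. Their experiments show a clear advantage over $\ell_1$ minimization, but they point out that their restricted isometry estimates do not establish one.

More is known for matrices with independent entries. The $\ell_1$ threshold for very sparse vectors and Gaussian matrices is $2s\log(N/s)$ [6], and the Gaussian phase transition is universal in the proportional regime [13]. Reweighting was proposed in [4], and a two-step variant provably improves the Gaussian threshold [9]. Precise Gaussian analyses exist for message passing at sublinear sparsity [15], for strongly convex iterations [5], and, by methods of statistical physics, for the log-sum penalty [10]. These results do not cover the collocation matrix, whose $N\asymp d^P$ columns are generated by only $d$ variables.

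This paper makes two contributions. First, we find the sharp $\ell_1$ threshold for this matrix and for every sparse expansion (Theorem 4.1). Gaussian universality holds for all supports when $M\ge N/d$, but it fails in general. Second, we describe the iterates of DCA-TL1 (Theorem 4.2), prove its advantage on every support (Theorem 4.3), and compute that advantage in explicit cases (Theorem 5.1).

The proofs rest on the fact that the unused columns act together as a penalty on the residual. For independent isotropic columns this penalty is the Euclidean norm. That idea underlies the quotient property [18], the noise collector [11] and the analysis of minimum $\ell_1$ interpolation [17]. For polynomial chaos a different norm appears.

Section 2 fixes the setting, and Section 3 introduces this norm. Section 4 contains the recovery theorems, Section 5 the examples, and Section 6 the conclusion. The probabilistic work is in Appendix A.

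## 2. gPC expansion and problem setup

Let $z$ be uniform on $[-1,1]^d$. Let $\Phi_\alpha$, $|\alpha|\le P$, be the $N=\binom{d+P}{P}$ orthonormal Legendre polynomials. They satisfy $|\Phi_\alpha|\le K:=3^{P/2}$. For $h\in\mathbb R^N$, $y\in L^2$ and a set $e$ of variables, write
$$f_h=\sum_\alpha h_\alpha\Phi_\alpha,\qquad \hat y=(\mathbb E[y\Phi_\alpha])_{|\alpha|\le P},\qquad \chi_e=\prod_{l\in e}\sqrt3\,z_l .$$
Given independent uniform points $z^1,\dots,z^M$, put $A=(\Phi_\alpha(z^m))$, and let $\mathbb E_M$ denote the average over these points. We wish to recover $x$ from $Ax$.

Throughout, $P$ and $\vartheta\in(0,P)$ are fixed, $d\to\infty$, and
$$M=d^{\vartheta+o(1)},\qquad \lambda^2=\frac{M}{2\log d},\qquad \ell_\beta=(P-|\beta|-\vartheta)_+ .$$
A *deterministic* object may depend on $d$ but not on the sample. "Whp" means with probability tending to one. Constants $C,c$ never depend on $d$ or on accuracy parameters, whereas $O(\cdot)$ and $o(\cdot)$ may depend on any fixed parameter.

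We use standard concentration inequalities [1]. We also use the dimension-free estimate [2]
$$\|f\|_{L^q}\le C_{q,P}\|f\|_{L^1}\qquad(\deg f\le 2P,\ q<\infty).\tag{2.1}$$

## 3. Preliminaries

### 3.1. The DCA-TL1 algorithm

The TL1 penalty is $P_a(v)=\sum_\alpha (a+1)|v_\alpha|/(a+|v_\alpha|)$. Put
$$w(t)=\frac{a^2}{(a+t)^2},\qquad \psi(t)=\operatorname{sgn}(t)\,(1-w(|t|)).$$
The function $\psi$ is Lipschitz, satisfies $|\psi|<1$, and acts on vectors entrywise. With its subproblems solved exactly, DCA-TL1 is
$$x^0=0,\qquad x^{k+1}\in\operatorname{argmin}\{\|v\|_1-\langle\psi(x^k),v\rangle:\ Av=Ax\}.$$
In particular $x^1$ is an $\ell_1$ minimizer. All our statements hold for every choice of minimizers. The value $a=\infty$, with $w=1$ and $\psi=0$, stands for $\ell_1$ minimization.

### 3.2. A weighted norm

Define
$$Q(y)=\max_\beta\ \ell_\beta\,\mathbb E[y^2\Phi_\beta^2],\qquad \|h\|_*=\max\{\langle\hat y,h\rangle:\ Q(y)\le1\}.$$
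Since $\ell_0\|y\|_2^2\le Q(y)\le\ell_0K^2\|y\|_2^2$, the norm $\|\cdot\|_*$ is equivalent to the Euclidean norm.

Let $\mathcal W$ be the convex hull of the functions $\ell_\beta\Phi_\beta^2$. The minimax theorem gives
$$\|h\|_*^2=\max_y\min_{W\in\mathcal W}\mathbb E[2yf_h-Wy^2]=\min_{W\in\mathcal W}\mathbb E[f_h^2/W].\tag{3.1}$$
Suppose $\|h\|_*=1$, $W$ attains this minimum, and $Q(y)\le1$. Expanding $\mathbb E[(f_h-Wy)^2/W]$ and using $W\le C$, we get
$$\|h-\widehat{Wy}\|_2^2\le C(1-\langle\hat y,h\rangle).\tag{3.2}$$

### 3.3. The null space of the collocation matrix

**Theorem 3.1.** *Fix $\varepsilon>0$. Let $T$ be an index set with $|T|=o(M)$, let $u\in\mathbb R^N$, and let $Q(y)\le1$, all deterministic. Put $\mathcal N_T=\{h\in\ker A:\|h_{T^c}\|_1\le\lambda\}$. Whp the following hold.*

*(a) $\|h\|_2\le C$ for all $h\in\mathcal N_T$.*

*(b) There is $\xi$ with $A\xi=Au$, $\|\xi\|_1\le(1+\varepsilon)\lambda\|u\|_*$ and $\|\xi\|_2\le\varepsilon\|u\|_*$.*

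*(c) $\langle\hat y,h\rangle\le1+\varepsilon$ for all $h\in\mathcal N_T$.*

*(d) If $h\in\mathcal N_T$ and $\langle\hat y,h\rangle\ge1-\eta$, then $\|h\|_*\le1+\varepsilon$ and $\operatorname{dist}(h,L)\le\varepsilon$.*

*Here $\eta>0$ depends only on $P,\vartheta,\varepsilon$. The subspace $L$ is deterministic, has dimension $O(1)$, and does not depend on $T$.*

The proof is in Appendix A.

## 4. Recovery of gPC coefficients

### 4.1. The sharp threshold

For $x$ with support $T$, put $p_\alpha=\operatorname{sgn}(x_\alpha)w(|x_\alpha|)$ and
$$S_a(x)=\min\{Q(y):\ \hat y_\alpha=p_\alpha\text{ on }T,\ |\hat y_\alpha|\le1\text{ off }T\}.$$

**Theorem 4.1.** *Fix $a\in(0,\infty]$ and $\varepsilon\in(0,1)$, and let $x$ be deterministic.*

*(i) Suppose $M\ge2(1+\varepsilon)S_a(x)\log d$ and $|T|=o(M)$. There is $\eta=\eta(P,\vartheta,\varepsilon)>0$ such that whp, for every $q$ with $\|q-\psi(x)\|_2\le\eta\lambda$, the vector $x$ is the unique minimizer of $\|v\|_1-\langle q,v\rangle$ subject to $Av=Ax$.*

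*(ii) If $M\le2(1-\varepsilon)S_a(x)\log d$, then whp $x$ is not a local minimizer of $P_a$ subject to $Av=Ax$.*

*In particular, $\ell_1$ minimization has a sharp threshold at $M=2S_\infty(x)\log d$.*

*Proof.* (i) We have $Q(f_p)\le\ell_0K^2\|p\|_2^2\le K^2S_a(x)$. Mix an optimal function with a small multiple of $f_p$. This gives $\varepsilon'>0$, depending only on $P$ and $\varepsilon$, and a function $y$ with
$$\hat y_T=p,\qquad \|\hat y_{T^c}\|_\infty\le1-\varepsilon',\qquad Q(y)\le(1-\varepsilon')^2\lambda^2 .$$
The set $T'=T\cup\{\alpha:|\hat y_\alpha|>\varepsilon'/4\}$ has size $o(M)$. By Theorem 3.1(c), whp $|\langle\hat y,h\rangle|\le(1-\varepsilon'/2)\|h_{T'^c}\|_1$ on $\ker A$. Subtracting the terms outside $T$ gives
$$|\langle p,h\rangle|\le(1-\varepsilon'/4)\|h_{T^c}\|_1 .$$
By Theorem 3.1(a), $\lambda\|h\|_2\le C\|h_{T^c}\|_1$. Hence, for small $\eta$ and every nonzero $h\in\ker A$,
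$$\|x+h\|_1-\|x\|_1-\langle q,h\rangle\ge(\varepsilon'/4-C\eta)\|h_{T^c}\|_1>0 .$$

(ii) The compact convex sets $\{\hat y:Q(y)\le(1-\varepsilon/2)S_a(x)\}$ and $\{p\}\times[-1,1]^{T^c}$ are disjoint. Separating them gives $u$ with
$$\langle p,u\rangle-\|u_{T^c}\|_1>\sqrt{(1-\varepsilon/2)S_a(x)}\,\|u\|_* .$$
Take $\xi$ from Theorem 3.1(b), with sufficiently high accuracy. Then $h=\xi-u$ lies in $\ker A$ and satisfies $\langle p,h\rangle+\|h_{T^c}\|_1<0$. Up to a positive factor, this expression is the directional derivative of $P_a$ at $x$ along $h$.

Finally, $S_\infty(x)\ge\ell_0|T|$, so the condition $|T|=o(M)$ in (i) is automatic when $a=\infty$. $\square$

**Remark 4.1.** For an $s$-sparse vector, $\ell_0s\le S_\infty(x)\le3^P\ell_0s$. At the threshold $s=d^{\vartheta+o(1)}$, so the lower bound corresponds to the Gaussian value $2s\log(N/s)$. If $\vartheta\ge P-1$, only $\beta=0$ contributes to $Q$, and the Gaussian value is exact for every support and sign pattern.

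### 4.2. The iterates of DCA-TL1

Define the deterministic functional
$$\mathcal M_q(v)=\|v\|_1-\langle q,v\rangle+\lambda\|x-v\|_* .$$
The next theorem does not require $x$ to be sparse.

**Theorem 4.2.** *Let $x$ be deterministic with $\|x\|_1\le C\lambda^2$. Fix $a$, $k$ and $\varepsilon>0$. Whp there are vectors $v^0=0,v^1,\dots,v^k$ such that, for $1\le j\le k$,*
$$\|x^j-v^j\|_2\le\varepsilon\lambda,\qquad \mathcal M_{\psi(v^{j-1})}(v^j)\le\min\mathcal M_{\psi(v^{j-1})}+\varepsilon\lambda^2 .$$

*Proof.* Constants may depend on $a$ and $k$.

*Step 1: whp $\|x^j\|_1\le C\lambda^2$ and $\|x^j-x\|_2\le C\lambda$ for $j\ge1$.* Suppose the first bound holds for $x^j$. Put $h=x^{j+1}-x$ and $I=\{\alpha:|x^j_\alpha|>t\}$, so that $|I|\le C\lambda^2/t$. By Theorem 3.1(a), $\lambda\|h\|_2\le C\|h\|_1$. Hence $\|h_I\|_1\le\|h\|_1/2$ for a large constant $t$. Optimality gives $w(t)\|x^{j+1}_{I^c}\|_1\le2\|x\|_1$. Therefore $\|h\|_1\le C\lambda^2$, and both bounds follow for $x^{j+1}$.

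*Step 2: one iteration.* We also prove by induction that, for every $\varepsilon$, whp $x^j$ lies within $\varepsilon\lambda$ of one of $O(1)$ deterministic vectors.

Let $\eta'$ be sufficiently small in terms of $\varepsilon$. By induction, $\psi(x^j)$ lies within $\eta'\lambda$ of one of $O(1)$ deterministic vectors $q$ with $\|q\|_\infty\le1$ and $\|q\|_2\le C\lambda$. It suffices to treat one such $q$. Write $\bar x=x^{j+1}$.

A minimizer $v^*$ of $\mathcal M_q$ satisfies $\lambda\|x-v^*\|_*\le2\|x\|_1$. Apply Theorem 3.1(b) to $x-v^*$, and compare $\bar x$ with the feasible point $v^*+\xi$. This gives
$$\|\bar x\|_1-\langle q,\bar x\rangle\le\min\mathcal M_q+C\eta'\lambda^2 .\tag{4.1}$$
By convex duality there is $y$ with
$$Q(y)\le1,\qquad \|q+\lambda\hat y\|_\infty\le1,\qquad \lambda\langle\hat y,x\rangle=\min\mathcal M_q .$$

Take $L$ from Theorem 3.1(d), and fix an orthonormal basis of it. Let $T$ consist of the indices at which $x$, $q$, $\lambda\hat y$, or $\lambda$ times a basis vector exceeds $(\log d)^{-1/4}$ in modulus. Then $|T|=o(M)$ and $\|x_{T^c}\|_2=o(\lambda)$. By Theorem 3.1(b), $Ax=A(x_T+\xi')$ with $\|\xi'\|_1=o(\lambda^2)$ and $\|\xi'\|_2=o(\lambda)$.

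Put $h=x_T+\xi'-\bar x\in\ker A$ and $\rho=\|h_{T^c}\|_1/\lambda$. Then
$$\begin{aligned}\|\bar x\|_1-\langle q,\bar x\rangle&=\|\bar x_T\|_1-\langle q,\bar x_T\rangle+\lambda\rho+o(\lambda^2)\\&\ge\min\mathcal M_q+\lambda(\rho-\langle\hat y,h\rangle)-o(\lambda^2).\end{aligned}\tag{4.2}$$
With (4.1) this yields $\rho-\langle\hat y,h\rangle\le C\eta'\lambda$. If $\rho\le\varepsilon\lambda$, use Theorem 3.1(a). Otherwise apply Theorem 3.1(d) to $h/\rho$. In both cases
$$\|h\|_*\le\rho+C\varepsilon\lambda,\qquad \operatorname{dist}(h,L)\le C\varepsilon\lambda .$$
A finite net in a ball of $L$ now gives the inductive assertion.

The projection of $h$ onto $L$ has entries $o(1)$ outside $T$. Pairing it with $h_{T^c}$ gives
$$\|h_{T^c}\|_2^2\le o(\lambda^2)+C\varepsilon\lambda\|h_{T^c}\|_2 .$$
Thus $v^{j+1}=\bar x_T$ is within $C\varepsilon\lambda$ of $\bar x$. By (4.1) and the first line of (4.2), it minimizes $\mathcal M_q$ up to $C\varepsilon\lambda^2$.

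Replacing $q$ by $\psi(v^j)$ changes this error by at most $C\varepsilon\lambda^2$, since $v^{j+1}$ and the minimizers lie within $C\lambda$ of $x$. Rescaling $\varepsilon$ completes the proof. $\square$

### 4.3. DCA-TL1 improves on $\ell_1$ minimization for every support

**Theorem 4.3.** *Fix $a\in(0,\infty)$. There is $c_0=c_0(P,\vartheta,a)>0$ with the following property. Let $x$ have any deterministic support of size $s=d^{\vartheta+o(1)}$, and standard Gaussian nonzero entries independent of each other and of $A$. Put $\bar S=\mathbb E S_\infty(x)$.*

*Then $\ell_1$ minimization has its threshold at $M=2\bar S\log d$, whereas $x^2=x$ whp as soon as $M\ge2(1-c_0)\bar S\log d$.*

*Proof.* Write $S(p)$ for the minimum that defines $S_a$, as a function of $p$. The function $\sqrt S$ is convex and $C$-Lipschitz. By convex concentration, a uniform sign vector $\sigma$ has $S(\sigma)=\bar S+o(s)$ whp. Theorem 4.1 gives the first assertion.

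*Step 1: $S_a(x)\le(1-c)\bar S$ whp.* By (2.1), for all $t>0$ and all $\beta$,
$$\|\hat y\|_2\le t^{-1}\|y\Phi_\beta\|_2+C\|y\|_2\,\mathbb P(|\Phi_\beta|\le t)^{1/4}.$$
The probability tends to zero with $t$, uniformly in $\beta$. By the parallelogram law, $Q(y'),Q(y'')\le1$ and $\|\hat y'-\hat y''\|_2\ge c$ therefore imply $Q((y'+y'')/2)\le1-c'$.

Given $x$, draw independent sign vectors $\sigma',\sigma''$ with independent entries and mean $p$. Unconditionally each is uniform, and $\|\sigma'-\sigma''\|_2^2\ge cs$ whp. Hence whp
$$S(p)\le\mathbb E\big[S((\sigma'+\sigma'')/2)\mid x\big]\le(1-c)\bar S .$$
By Theorem 4.1(i), there is $\eta>0$, independent of small $c_0$, such that $\|x^1-x\|_2\le2\eta\lambda$ implies $x^2=x$.

*Step 2: the first iterate is close to $x$.* We may assume $\lambda^2\le2\bar S$, since otherwise $x^1=x$. By Theorem 4.2, it suffices to rule out an $o(s)$-minimizer $v=x-h$ of $\mathcal M_0$ with $\|h\|_2\ge\eta\lambda$. Any such $h$ has $\|h\|_2\le C\sqrt s$.

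Put $\sigma=\operatorname{sgn}x$, and let $y$ be a function of $\sigma$ alone that attains $S(\sigma)$. Then
$$o(s)\ge\mathcal M_0(v)-\mathcal M_0(x)=\big[\|v\|_1-\langle\hat y,v\rangle\big]+\big[\lambda\|h\|_*-\langle\hat y,h\rangle\big].$$
The first bracket is nonnegative and the second is at least $-Cc_0s$. So the first is at most $Cc_0s$ and the second is at most $o(s)$. By (3.2), $h$ is within $C\sqrt{c_0s}$ of a bounded multiple of some $\widehat{Wy}$. Moreover $\|v\|_1\ge\|x\|_1-\langle\sigma,h\rangle$, so
$$\langle\sigma,h\rangle\ge\lambda\|h\|_*-o(s)\ge2ts$$
for a constant $t>0$ independent of $c_0$.

The set $U=\{\alpha\in T:|x_\alpha|\le t\}$ contains each index independently with a fixed probability $\pi_t>0$, and it is independent of $\sigma$. Hoeffding's inequality and a union bound over $\beta$ give
$$\langle\sigma_U-\pi_t\sigma,\widehat{Wy}\rangle=O(\sqrt{s\log d})=o(s)$$
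uniformly in $W\in\mathcal W$. The first bracket is therefore at least
$$2\sum_{\alpha\in U}(\sigma_\alpha h_\alpha-|x_\alpha|)\ge\big(2\pi_tt-C\sqrt{c_0}-o(1)\big)s .$$
For small $c_0$ this exceeds $Cc_0s$, a contradiction. $\square$

## 5. Explicit examples

Fix $0\le r<P$, and let $x$ be $s$-sparse with the following properties.

- All but $o(s)$ of its indices satisfy $|\alpha|=P$ and $\alpha_1=\dots=\alpha_r=1$.
- Each of the other variables occurs in $o(s)$ of its indices, uniformly.
- $\|x\|_1=O(s)$, and the empirical law of the nonzero $|x_\alpha|$ converges weakly to a probability measure $\pi$ on $(0,\infty)$.

Uniformly random supports correspond to $r=0$. For $r\ge1$, a few dominant variables interact with many others.

Let $\sigma_r$ be the $\|\cdot\|_*$-norm of the single basis function $\chi_{\{1,\dots,r\}}$. Conditioning on $z_1,\dots,z_r$ shows that it does not depend on $d$. Let $\varphi^t(\zeta)$ be the least fixed point of the nondecreasing map $v\mapsto(\zeta-tw(v))_+$. With the convention $\zeta/0=\infty$, put
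$$\kappa_a=\sup_{t\ge0}\int\min\{\zeta/t,\ w(\varphi^t(\zeta))\}^2\,d\pi(\zeta).$$

**Theorem 5.1.** *Let $a<\infty$ and $M=(2\mu+o(1))\,\sigma_r^{-2}s\log d$ with $\mu\in(0,\infty)$.*

*(i) The threshold of $\ell_1$ minimization is $\mu=1$.*

*(ii) If $\mu>\kappa_a$, there is a fixed $k_0$ such that whp $x^k=x$ for all $k\ge k_0$.*

*(iii) If $\mu<\kappa_a$, then for each fixed $k$, $\|x^k-x\|_2^2/s\to\mu t_k^2$ in probability. Here $t_k$ is given by (5.2), and $\inf_kt_k>0$.*

*Proof. Step 1: the norm on the support.* Let $y_*(z_1,\dots,z_r)$ attain $\sigma_r$. By symmetrization we may take it odd in each variable.

Let $p$ be supported on $T=\operatorname{supp}x$, with $\|p\|_\infty\le1$ and $\|p\|_2^2\asymp s$. Write $f_p=\chi_{\{1,\dots,r\}}g+f'$, where $f'$ collects the exceptional terms, and put $y_p=y_*g/\sigma_r+f'$. We claim that, uniformly in $W\in\mathcal W$,
$$\begin{gathered}\hat y_p=p,\qquad Q(y_p)\le(1+o(1))\|p\|_2^2/\sigma_r^2,\\ \|p\|_*\le(\sigma_r+o(1))\|p\|_2,\qquad \operatorname{dist}(\widehat{Wy_p},\mathbb Rp)=o(\sqrt s).\end{gathered}\tag{5.1}$$

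The first identity follows from parity and degree. For the second and fourth claims, fix $\beta$ and delete the terms of $g$ that share a variable with it. This changes $g$ by $o(\sqrt s)$ in $L^2$. The second claim then follows from independence. For the fourth, parity shows that the part of $\Phi_\beta^2y_*g$ of degree at most $P$ is a multiple of $\chi_{\{1,\dots,r\}}g$. The third holds because $Q(y)\le1$ implies $Q(\mathbb E[yg\mid z_1,\dots,z_r])\le\|g\|_2^2$.

It follows that
$$S_a(x)=(1+o(1))\,s\,\sigma_r^{-2}\int w^2\,d\pi,$$
also for $a=\infty$. This proves (i).

*Step 2: the model is a scalar recursion.* Put $\varphi_0=0$ and
$$\begin{gathered}m_k(t)=\int\min\{\zeta/t,\ w(\varphi_{k-1}(\zeta))\}^2d\pi,\qquad m_k(t_k)=\mu,\\ \varphi_k(\zeta)=(\zeta-t_kw(\varphi_{k-1}(\zeta)))_+ ,\end{gathered}\tag{5.2}$$
with $t_k=0$ if $m_k(0)<\mu$. The solution $t_k$ is unique if $m_k(0)>\mu$.

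Consider any vectors $v^k$ that satisfy the near-minimality in Theorem 4.2 with $\varepsilon=o(1)$. We show by induction that, after passing to a subsequence,
$$\|v^k-\operatorname{sgn}(x)\varphi_k(|x|)\|_2=o(\lambda).$$
Put $\omega=w\circ\varphi_{k-1}$ and $q=\operatorname{sgn}(x)(1-\omega(|x|))$. Then $v^k$ is an $o(s)$-minimizer of $\mathcal M_q$.

Let $t=t_k$ if $m_k(0)>\mu$, and $t=0$ otherwise. Put $p=\operatorname{sgn}(x)\min\{|x|/t,\omega(|x|)\}$ on $T$. For $v=x-h$,
$$\mathcal M_q(v)-\langle p,x\rangle=\big[\|v\|_1-\langle p+q,v\rangle\big]+\big[\lambda\|h\|_*-\langle p,h\rangle\big].$$
The first bracket is nonnegative term by term. By (5.1), the second is at least $-o(\lambda)\|h\|_2$, and both are $o(s)$ at $h=tp$. Hence both are $o(s)$ at $h=x-v^k$.

If $m_k(0)<\mu$, the second bracket forces $\|h\|_2=o(\lambda)$. Otherwise (3.2) and (5.1) give $\|h-t'p\|_2=o(\lambda)$ for some $t'\ge0$, along a subsequence. There are two cases.

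- If $m_k(0)>\mu$, the first bracket is at least $s|1-t'/t|\int\zeta(\omega-\zeta/t)_+d\pi-o(s)$. The integral is positive, so $t'=t$.
- If $m_k(0)=\mu$, the first bracket is at least $2s\int(t'\omega-\zeta)_+d\pi-o(s)$. So $t'\omega\le\zeta$ almost everywhere, and $m_k(t')=\mu$.

This proves the claim.

*Step 3: the recursion.* If $\mu<\kappa_a$, the integral defining $\kappa_a$ exceeds $\mu$ for some $t>0$. By induction $\varphi_{k-1}\le\varphi^t$, so $m_k(t)>\mu$ and $t_k>t$. This gives (iii).

Let $\mu>\kappa_a$. Then no pair $(t,\varphi)$ satisfies both
$$\varphi=(\zeta-tw(\varphi))_+\ \text{ a.e.}\qquad\text{and}\qquad\int\min\{\zeta/t,w(\varphi)\}^2d\pi\ge\mu .$$
Up to and including the first $k$ with $m_k(0)\le\mu$, the sequence $t_k$ is nonincreasing and $\varphi_k$ is nondecreasing. Such a $k$ exists, since otherwise the limits would form a forbidden pair.

Then $m_{k+1}(0)\le\mu$. Equality would force $\varphi_k=\varphi_{k-1}$ almost everywhere and make $(t_k,\varphi_k)$ a forbidden pair. Thus $t_{k+1}=0$, and $\|x^{k+1}-x\|_2=o(\lambda)$ whp. Since $\int w^2d\pi\le\kappa_a<\mu$, Theorem 4.1(i) gives (ii). $\square$

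**Remark 5.1 (failure of universality).** We have $\sigma_0^{-2}=P-\vartheta$, the Gaussian value. For $r\ge1$, the equality $\sigma_r=\sigma_0$ requires $Q(\chi_{\{1,\dots,r\}})=\ell_0$. Since $\mathbb E\chi_{\{1\}}^4=9/5$, this fails whenever $P-\vartheta>9/4$. So universality already fails for cubic expansions.

For $r<P-\vartheta$, use in (3.1) the average of $(P-|e|-\vartheta)\chi_e^2$ over all $e\subset\{1,\dots,r\}$. Since $\mathbb E[6z_1^2/(1+3z_1^2)]=0.7908\ldots$, we obtain
$$\sigma_r^{-2}\ge(P-r-\vartheta)\,1.26^{\,r}.$$

**Remark 5.2 (size of the gain).** If $\zeta\le t$, then $\varphi^t(\zeta)=0$. If $\zeta>t$, then $v=\varphi^t(\zeta)$ satisfies $v+tw(v)=\zeta>t$. This implies $a+v>t$, and then $a+v>\zeta$. Hence
$$\kappa_a\le\sup_{t>0}\Big[t^{-2}\int_{\zeta\le t}\zeta^2d\pi+\int_{\zeta>t}\min(1,a/\zeta)^4d\pi\Big].$$
As $a\to0$, $\kappa_a$ tends to $\sup_tt^{-2}\int_{\zeta\le t}\zeta^2d\pi$.

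For standard Gaussian coefficients this limit is about $0.214$, and $\pi$ has density below $0.8$. For $a=0.3$, the value chosen in [7], the bracket is at most $0.32$ when $t\le a$, and at most $0.215+0.08$ otherwise. So $\kappa_{0.3}<1/3$.

## 6. Conclusion

In high dimension, Legendre collocation behaves like a deterministic problem in which the residual is measured by the norm (3.1). This gives the exact $\ell_1$ threshold for every sparse expansion and proves the advantage of DCA-TL1 observed in [7].

The results are asymptotic in $d$ at fixed degree, so they do not cover low dimension with high degree. The converse in Theorem 5.1(iii) concerns a fixed number of iterations. For general supports, Theorem 4.2 identifies the iterates only up to the set of near-minimizers of the model.

## Appendix A. Proof of Theorem 3.1

### A.1. Part (a) and a tail bound

Fix $b$, and let $\mathcal B=\{h:\|h_T\|_2\le b,\ \|h_{T^c}\|_1\le\lambda\}$. Symmetrization and contraction give
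$$\mathbb E\sup_{\mathcal B}(\mathbb E-\mathbb E_M)|f_h|\le4b\sqrt{|T|/M}+4K\lambda\sqrt{2\log(2N)/M}\le C+o(1).$$
Since $|f_h|=o(\sqrt M)$ on $\mathcal B$, the bounded differences inequality gives the same bound whp. By (2.1), $\|h\|_2\le C$ on $\mathcal B\cap\ker A$, with $C$ independent of $b$. Take $b=2C$. A vector in $\mathcal N_T$ of norm above $b$ could be scaled to norm $b$ inside $\mathcal B$, which is impossible. This proves (a).

**Lemma A.1.** *Whp, $\mathbb E_M(|f_\xi|-t)_+\le Ct^{-1/2}$ for all $t\ge C$ and all $\xi$ with $\|\xi\|_1\le\lambda$ and $\|\xi\|_2\le1$.*

*Proof.* We use Maurey's sampling argument. Fix a dyadic $t\in[C,K\lambda]$. Let $\xi'$ be an average of $n=\lceil\lambda^2t^{-3/2}\rceil$ independent vectors of mean $\xi$, each equal to zero or to $\pm\lambda$ times a coordinate vector.

By Markov's inequality, some realization has $\|\xi'\|_2\le3t^{3/4}$ and has $|f_{\xi'}|>t/2$ on at least half of the sample points where $|f_\xi|>t$. There are at most $(2N+1)^n\le\exp(CMt^{-3/2})$ such vectors $\xi'$. Each has $\mathbb P(|f_{\xi'}|>t/2)\le Ct^{-2}$ by (2.1).

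Chernoff's inequality and a union bound, which includes the dyadic $t$, give $\mathbb E_M\mathbf 1\{|f_\xi|>t\}\le Ct^{-3/2}$. Integrate in $t$, noting that $|f_\xi|\le K\lambda$. $\square$

### A.2. Part (b)

*Step 1: small errors can be corrected.* We use [16, Theorem 5.62]. It states that if $a_1,\dots,a_M\in\mathbb R^n$, with $M\le n$, are independent isotropic vectors of length $\sqrt n$, their Gram matrix $\Gamma$ satisfies
$$\mathbb E\|\Gamma/n-I\|\le C\sqrt{\frac{\bar m\log M}n},\qquad \bar m=\frac1n\,\mathbb E\max_i\sum_{j\ne i}\langle a_i,a_j\rangle^2 .$$

Apply this to the normalized vectors $(\chi_e(z^m))_{|e|=P}$, with $n=\binom dP$. They are isotropic by sign and permutation symmetry. Before normalization, their squared lengths exceed $n/2$ except with probability $e^{-cd}$. Their inner products are polynomials with second moment $n$, so (2.1) gives $\bar m\le Md^{o(1)}$.

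Hence whp every $b\in\mathbb R^M$ equals $A\xi$ for some $\xi$ with $\|\xi\|_2\le C\|b\|_2/\sqrt N$, and so $\|\xi\|_1\le C\|b\|_2$. We may therefore ignore errors of Euclidean size $o(\lambda)$ in the sample values.

*Step 2: decomposition.* Let $\|u\|_*=1$. Approximate an optimal weight in (3.1) by an average of $O(1)$ randomly chosen functions $\ell_\beta\Phi_\beta^2$, and mix in the constant $\ell_0$ with weight $\varepsilon$. This gives a convex combination $W=\sum\nu_\beta\ell_\beta\Phi_\beta^2$ of $O(1)$ terms, with $W\ge\varepsilon\ell_0$ and $\mathbb E[f_u^2/W]\le1+C\varepsilon$.

By averaging, there is a set $I_0$ of $\lfloor d/\log^2d\rfloor$ variables, absent from $W$, such that the terms of $f_u$ involving $I_0$ have norm $O(1/\log d)$. By Step 1 we may delete these terms. The remainder $f$ satisfies
$$f=\sum_{\ell_\beta>0}\Phi_\beta g_\beta,\qquad g_\beta=\frac{\nu_\beta\ell_\beta\Phi_\beta f}{W},\qquad\sum_\beta\frac{\|g_\beta\|_2}{\sqrt{\ell_\beta}}\le\mathbb E[f^2/W]^{1/2}\le1+C\varepsilon .$$

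*Step 3: Riesz products.* Fix $\beta$ with $g_\beta\ne0$. Put $\ell=\ell_\beta$ and $b_m=g_\beta(z^m)/\|g_\beta\|_2$. By (2.1), whp $\|b\|_2^2=(1+o(1))M$ and $\|b\|_\infty\le\sqrt\lambda$. Condition on all variables outside $I_0$.

Let $e$ range over the $n=d^{\vartheta+\ell-o(1)}$ subsets of $I_0$ of size $P-|\beta|$. With $\theta=(1-\varepsilon)\sqrt\ell/\lambda$, put
$$\Pi_e=\prod_m(1+\theta b_m\chi_e(z^m)),\qquad \Pi_e'=\Pi_e\mathbf 1\{\Pi_e\le d^{(1-\varepsilon)\ell}\},\qquad Y_e=(\chi_e(z^m))_m .$$
Then $\Pi_e$ is a probability density and $\mathbb E[\Pi_eY_e]=\theta b$. Taylor's formula gives $\mathbb E\Pi_e^{1+\varepsilon}\le d^{\varepsilon(1+\varepsilon)(1-\varepsilon)^2\ell+o(1)}$. Hence
$$\mathbb E[\Pi_e-\Pi_e']\le d^{-\varepsilon^3(1-\varepsilon)\ell+o(1)}.\tag{A.1}$$

Condition further on the variables in any proper subset of $e$. Then $\Pi_e$ is still a product density. Under it the entries of $Y_e$ are independent and bounded, with means at most $K^2\theta|b_m|$ in modulus. So every unit linear form in $Y_e$ has second moment $O(\log d)$ under $\Pi_e$.

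This has two consequences. By (A.1) and Cauchy–Schwarz, $\|\mathbb E[\Pi'_eY_e]-\theta b\|_2=o(1)$. Also, conditioning on $e\cap e'$ gives $\mathbb E\langle\Pi'_eY_e,\Pi'_{e'}Y_{e'}\rangle=O(\log d)$ for $e\ne e'$.

Disjoint sets give independent terms, so the total variance of $n^{-1}\sum_e\Pi'_eY_e$ is
$$O(\log d/|I_0|)+O(Md^{(1-\varepsilon)\ell}/n)=o(1).$$
The same argument gives $n^{-1}\sum_e\Pi_e'\le1+o(1)$ whp.

Thus $\xi_e=\Pi_e'/(\theta n)$ satisfies $\|\sum\xi_eY_e-b\|_2=o(\lambda)$ and $\|\xi\|_1\le(1+o(1))/\theta$. Also $\|\xi\|_2^2\le\|\xi\|_1\|\xi\|_\infty=o(1)$. Assign the coefficient $\|g_\beta\|_2\,\xi_e$ to the basis function $\Phi_\beta\chi_e$, sum over $\beta$, and apply Step 1. Rescaling $\varepsilon$ proves (b).

### A.3. Part (c)

Let $\tau$ be small in terms of $\varepsilon$, and put $\gamma=\tau^2$ and $\delta=\eta=\tau^6$.

*Step 1: regularizing $y$.* Minimize $Q(y')+\delta^2\|y'\|_2^2$ subject to $\hat y'=\hat y$. The optimality condition gives $y'=f_u/(W+\delta^2)$ for some $W\in\mathcal W$ and some $u$ with $\|u\|_2\le C$.

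Replace $W$ by an average of $O(1)$ terms, clip $f_u$ at a large constant level, and rescale by $1-C\delta$. The result has $Q\le1$, and its coefficient vector is within $C\delta$ of $\hat y$. By (a), it suffices to treat this function, which we again call $y$.

It is a bounded Lipschitz function of $f_u$ and of the variables in a set $H$ of size $O(1)$. Add to $H$ every variable $l$ for which $\sum_{\alpha_l\ne0}u_\alpha^2$ exceeds a sufficiently small constant. Still $|H|=O(1)$. Write $\beta,\beta'$ for the restrictions of $\alpha,\alpha'$ to $H$. Then
$$\big|\mathbb E[y^2\Phi_\alpha\Phi_{\alpha'}]-\mathbb E[y^2\Phi_\beta\Phi_{\beta'}]\,\mathbf 1\{\alpha-\beta=\alpha'-\beta'\}\big|\le\delta .\tag{A.2}$$
Indeed, deleting from $f_u$ the terms that involve the at most $2P$ relevant variables outside $H$ changes $y^2$ arbitrarily little in $L^1$. After this deletion the two expressions agree by independence.

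*Step 2: moderate deviations.* Put $c_\alpha=\lambda(\mathbb E_M-\mathbb E)[y\Phi_\alpha]$. Then $\lambda\langle\hat y,h\rangle=-\sum c_\alpha h_\alpha$ on $\ker A$. For fixed $t$, Bernstein's inequality gives
$$\mathbb P(|c_\alpha|>t)\le2d^{-t^2/(v_\alpha+o(1))},\qquad v_\alpha=\min\{1/\ell_\beta+\delta,\ K^2/\ell_0\}.\tag{A.3}$$
There are $O(1)$ restrictions $\beta$, and each is shared by $O(d^{P-|\beta|})$ indices. So whp $\max|c_\alpha|\le C$, and only $o(\lambda^2)$ indices have $|c_\alpha|>1+C\delta$. Also $\mathbb E\sum_Tc_\alpha^2\le C\lambda^2|T|/M=o(\lambda^2)$.

Put $J=\{\alpha\notin T:|c_\alpha|>1-\gamma\}$. Using (a), we find that whp, for all $h\in\mathcal N_T$,
$$\langle\hat y,h\rangle\le1+C\delta-\gamma\lambda^{-1}\|h_{(T\cup J)^c}\|_1 .\tag{A.4}$$
This proves (c).

### A.4. The nearly active columns

Call $\alpha$ *plain* if $\Phi_\alpha=\Phi_\beta\chi_e$, where $\beta$ is supported in $H$, $e\cap H=\emptyset$, and $|e|=P-|\beta|>\vartheta$. Put $\ell_e=|e|-\vartheta$. By (A.3), whp $J$ contains $o(\lambda^2)$ indices that are not plain. This is because, for $\ell_\beta>0$, only $O(d^{P-|\beta|-1})$ such indices restrict to $\beta$.

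Let $\mathcal J$ be the family of sets $e$ that come from plain members of $J$. For $e\ne e'$,
$$\mathbb P(e\in\mathcal J)\le d^{-\ell_e+C\gamma},\qquad \mathbb P(e,e'\in\mathcal J)\le d^{-\ell_e-\ell_{e'}+C\gamma}.\tag{A.5}$$
The second bound is Bernstein's inequality for $y(\ell_e\Phi_\alpha\pm\ell_{e'}\Phi_{\alpha'})$. By (A.2), the second moment of this function is at most $\ell_e+\ell_{e'}+C\delta$.

Remove from $\mathcal J$ every set that

- lies in the support of a member of $T$, or
- properly contains another member of $\mathcal J$, or
- has a nonempty subset $I$ contained in more than $d^{(\vartheta-|I|)_++C'\gamma}$ members of $\mathcal J$.

By (A.5), whp only $o(\lambda^2)$ sets are removed when $C'$ is large. For the last rule, note that the expected number of pairs of distinct members sharing $i$ variables is $O(d^{2\vartheta-i+C\gamma})$. Call the remaining family $\mathcal J^\circ$. By (A.5) again, whp the terms of $f_u$ whose support contains a member of $\mathcal J$ have total norm at most $d^{-c}$.

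For a family $\mathcal E$, define a matrix indexed by nonempty sets by
$$\mathsf J_{I,I'}=\mathbf 1\{I\cap I'=\emptyset,\ I\cup I'\in\mathcal E\}.$$
Call $\mathcal E$ *spread* if no member contains another, each variable lies in at most $d^{\vartheta-c}$ members, and $\|\mathsf J\|^2\le d^{\vartheta-c}$.

Every subfamily of $\mathcal J^\circ$ is spread. Indeed, the block of $\mathsf J$ with $|I|=i$ and $|I'|=j$ vanishes unless $i+j>\vartheta$. By Schur's test, its squared norm is at most $d^{(\vartheta-i)_++(\vartheta-j)_++2C'\gamma}$, and this exponent is below $\vartheta$ for small $\gamma$.

The next lemma adapts the contraction criterion for asymptotic independence in Wiener chaos [12].

**Lemma A.2.** *Let $\mathcal E$ be spread, and let $G=\sum_{e\in\mathcal E}a_e\chi_e$ with $\|a\|_\infty=O(1/\lambda)$ and $\|a\|_2=O(1)$. Let $F$ have degree at most $P$ and norm $O(1)$. Suppose no Legendre term of $F$ has a support containing a member of $\mathcal E$. Then, uniformly,*
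$$\mathbb E\exp(i(G+F))=\exp(-\|a\|_2^2/2)\,\mathbb E\exp(iF)+o(1).$$

*Proof.* Put
$$D_e=\frac1{2|e|}\sum_{l\in e}(1-z_l^2)(\partial_l\chi_e)\,\partial_l,\qquad D=\sum_ea_eD_e .$$
Integration by parts gives $\mathbb E[G\phi]=\mathbb E[D\phi]$ for smooth $\phi$.

For a coefficient vector $b$, consider $\sum a_eb_\alpha D_e\Phi_\alpha$ over the pairs with $e\not\subset\operatorname{supp}\alpha$. In a nonzero term, both $I=e\setminus\operatorname{supp}\alpha$ and $I'=e\cap\operatorname{supp}\alpha$ are nonempty. Put $U=\operatorname{supp}\alpha\setminus e$. Then $D_e\Phi_\alpha$ is a bounded combination of boundedly many Legendre terms, with supports $I\cup U\cup U'$ where $U'\subset I'$.

A support splits in this way in boundedly many ways. With $B_V=\sum_{\operatorname{supp}\alpha=V}|b_\alpha|$, the squared norm of the sum is therefore at most
$$C\|a\|_\infty^2\sum_{U,U'}\sum_I\Big(\sum_{I'\supset U',\ I'\cap U=\emptyset}\mathsf J_{I,I'}B_{U\cup I'}\Big)^2\le C\|a\|_\infty^2\|\mathsf J\|^2\|b\|_2^2=o(\|b\|_2^2).$$
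Thus $DF=o(1)$ and $DG=\sum a_e^2D_e\chi_e+o(1)$ in $L^2$. The last sum has mean $\|a\|_2^2$, and its variance is at most $C\sum_{e\cap e'\ne\emptyset}a_e^2a_{e'}^2=o(1)$.

Hence $\phi(t)=\mathbb E\exp(i(tG+F))$ satisfies $\phi'(t)=-t\|a\|_2^2\phi(t)+o(1)$ on $[0,1]$. Integrating proves the lemma. $\square$

### A.5. Part (d)

Let $h$ satisfy the hypothesis of (d). By (A.4), $\|h_{(T\cup J)^c}\|_1\le C\tau^4\lambda$.

*Step 1: discretization.* Round the entries of $h$ independently and without bias to adjacent lattice points. Use mesh $\sqrt{\tau/|T|}$ on $T$ and mesh $\tau/\lambda$ elsewhere. The total variance is at most $2\tau$. So some outcome $g$ satisfies
$$\|g-h\|_2\le C\sqrt\tau,\qquad \mathbb E_M|f_g|\le C\sqrt\tau,\qquad\|g_{T^c}\|_1\le\lambda+1,$$
and has at most $C\tau^3\lambda^2$ nonzero entries outside $T\cup J$.

Let $R$ consist of those $\alpha\in\operatorname{supp}g\setminus T$ that either have $|g_\alpha|>\tau^{-3}/\lambda$ or fail to be plain with $e\in\mathcal J^\circ$. Then $|R|\le C\tau^3\lambda^2$. Take the sets $e$ of the other indices in $\operatorname{supp}g\setminus T$, and discard those contained in the support of a member of $R$. Call the resulting family $\mathcal E$. It is spread, and $|\mathcal E|\le2\lambda^2/\tau$.

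Write $f_g=X+F$, where $X$ collects the plain terms with $e\in\mathcal E$. By construction, no term of $F$ has a support containing a member of $\mathcal E$.

For each $e\in\mathcal E$, choose a plain index $\alpha(e)\in J$ with this set, and let $\sigma_e$ be the sign of $c_{\alpha(e)}$. Put
$$G=\lambda^{-1}\sum_{e\in\mathcal E}\sigma_e\ell_e\Phi_{\alpha(e)},\qquad \Lambda=\lambda^{-2}\sum_{e\in\mathcal E}\ell_e\le2P/\tau .$$

A *configuration* is any choice of $g,R,\mathcal E,\alpha(e),\sigma_e$ with the lattice, size and support properties just listed. We also require that the terms of $f_u$ containing a member of $\mathcal E$ have norm at most $d^{-c}$. These conditions do not involve the sample.

*Step 2: one configuration.* Let $V_{GG},V_{GX},V_{XX}$ be the conditional covariances of $(G,X)$ given $z_H$. Apply Lemma A.2, conditionally on $z_H$, to linear combinations of $(G,X)$ and of $(F,f_u)$. It shows that $(G,X)$ is asymptotically Gaussian and independent of $(F,f_u)$, uniformly over configurations. In particular $\mathbb E[yG]=o(1)$.

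For a constant $B$, put
$$\Theta=\min(yG,B)-\tfrac12y^2V_{GG}-\min(|f_g|,1),\qquad Z=F+yV_{GX}+\sqrt{V_{XX}}\,\mathsf N,$$
where $\mathsf N$ is an independent standard normal variable.

The function $\exp\Theta$ is bounded and continuous in $(z_H,f_u,F,G,X)$. We may therefore replace $(G,X)$ by its Gaussian version and then drop the truncation at $B$. Tilting the Gaussian law by $\exp(yG-y^2V_{GG}/2)$ shifts $X$ by $yV_{GX}$. Hence
$$\log\mathbb E\exp\Theta\le\log\mathbb E\exp(-\min(|Z|,1))+o(1)\le-\tfrac12\mathbb E\min(|Z|,1)+o(1).\tag{A.6}$$

*Step 3: all configurations.* By Markov's inequality, the bound
$$\mathbb E_M\Theta\le\log\mathbb E\exp\Theta+\Lambda/2+\tau\tag{A.7}$$
fails with probability at most $\exp(-\tau M)\prod_{e\in\mathcal E}d^{\vartheta-|e|}$. The sum of these products over all families $\mathcal E$ is at most
$$\sum_{n\le2\lambda^2/\tau}\frac{(Pd^\vartheta)^n}{n!}=\exp(o(M)),$$
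because $d^\vartheta/\lambda^2=d^{o(1)}$.

There are at most $\exp(C\tau^3M)$ choices of $R$. Given $R$ and $\mathcal E$, the support of $g$ outside $T$ lies in a known set of size $O(\lambda^2)$. So the remaining data have $\exp(O(\lambda^2+|T|))=\exp(o(M))$ choices. Thus whp (A.7) holds for all configurations.

*Step 4: the configuration built from $h$.* The definition of $J$ gives $\mathbb E_M[yG]\ge(1-\gamma)\Lambda-o(1)$. The law of large numbers for the $O(1)$ functions $y^2\Phi_\beta^2$ gives $\mathbb E_M[y^2V_{GG}]\le\Lambda+o(1)$. Lemma A.1 gives $\mathbb E_M(yG-B)_+\le\tau$ for a large constant $B$.

Therefore $\mathbb E_M\Theta\ge\Lambda/2-C\sqrt\tau$. The terms $\Lambda/2$ cancel in (A.7), and (A.6) yields
$$\mathbb E\min(|Z|,1)\le C\sqrt\tau .$$
By the symmetry of $\mathsf N$, the same bound holds separately for $F+yV_{GX}$ and for $\sqrt{V_{XX}}\,\mathsf N$.

The polynomial $V_{XX}$ has mean $\|X\|_2^2$. By (2.1) and the Paley–Zygmund inequality, $\|X\|_2\le C\sqrt\tau$. Consequently
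$$|f_h+yV_{GX}|\le\tau^{1/4}\quad\text{outside a set of probability at most }C\tau^{1/4}.\tag{A.8}$$

Finally, $V_{GX}$ is a linear combination of functions $\ell_\beta\Phi_\beta\Phi_{\beta'}$, with $\beta,\beta'$ supported in $H$ and $|\beta|=|\beta'|$. The moduli of its coefficients sum to at most $1+1/\lambda$. By Cauchy–Schwarz, $\mathbb E|y'yV_{GX}|\le1+1/\lambda$ whenever $Q(y')\le1$.

Use (A.8), together with Hölder's inequality and (2.1) on the exceptional set. This gives
$$\|h\|_*\le1+C\tau^{1/16},\qquad \|h+\widehat{yV_{GX}}\|_2\le C\tau^{1/16}.$$
So (d) holds with $L$ spanned by the $O(1)$ vectors $\widehat{y\Phi_\beta\Phi_{\beta'}}$. $\square$
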